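# A SHORT PROOF OF HANSEN'S APPROXIMATION THEOREM FOR BICRITERION PATHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short proof is given of Hansen's theorem that the MINSUM-MINSUM path problem has a fully polynomial approximation scheme. Consider a directed graph with $n$ vertices, $m$ arcs, no parallel arcs, and non-negative real lengths and costs. For $0<\varepsilon\le 1$, one search of Dijkstra's type approximates every efficient path, with no loss in cost and within a factor $1+\varepsilon$ in length. It takes $O(m^2\frac{n}{\varepsilon}\log\frac{n}{\varepsilon})$ unit-cost operations, which improves Hansen's bound by a factor $n$. No scaling, rounding or grid is used.

## 1. INTRODUCTION

When routes in a network are judged by both length and cost, there may be exponentially many efficient compromises. P. Hansen [7] showed this, and proved that an $\varepsilon$-approximation of all of them can nevertheless be found in $O(m^2\frac{n^2}{\varepsilon}\log\frac{n^2}{\varepsilon})$ operations, whatever the magnitude of the data. This result, theorem 6 of [7], is taken here as the main theorem of that paper. Its proof first builds an exact pseudo-polynomial algorithm, with lists of labels held in balanced trees. That algorithm is then run on rounded data, once for each guess of the longest arc.

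Rounding was developed further by A. Warburton [16] and, for a single bound on the cost, by R. Hassin [8] and by D.H. Lorenz and D. Raz [11]. For a single bound, V. Ashvinkumar [1] has recently reached near-linear time by allowing an error in both criteria.

The simplest earlier arguments we know for the whole set of efficient paths divide the range of lengths into geometric cells and retain one path per vertex and cell. G. Tsaggouris and C. Zaroliagis [15] do this in rounds of Bellman-Ford type. T. Breugem et al. [2] and P. Maristany de las Casas et al. [12] do it within labelling algorithms. These analyses count cells, so their bounds grow with the range of the data and do not give Hansen's statement.

The proof below combines three known ideas.

- If paths are examined in order of cost, one number per vertex suffices to test dominance; see C. Hernández Ulloa et al. [9].
- A relative error of order $\varepsilon/n$ may be allowed at each step. This is the trimming argument for subset sum [3, §35.5]. It was used for paths by P. Perny and O. Spanjaard [13] and is discussed by B. Goldin and O. Salzman [5], whose searches are the closest to ours.
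- Among the subset sums of $m$ non-negative numbers, a geometrically decreasing sequence has $O(m)$ terms; see [6] and problem 2 of the 1996 USA Mathematical Olympiad. A version for signed numbers, due to M. Goemans, appears in T. Radzik's analysis of Newton's method [14].

The contribution of this paper is to observe that the paths surviving the first two devices are automatically elementary and have geometrically decreasing lengths, so that the third fact counts them directly. The exact subroutine, the guesses, the rounding and the cells all become unnecessary. We have not found this argument in the literature.

Section 2 fixes the notation. Section 3 contains the algorithm and the whole proof, which relies on none of the results cited above. Section 4 recovers Hansen's three bounds for exact algorithms from the same argument, and section 5 concludes.

## 2. THE MINSUM-MINSUM PROBLEM

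Let $G=(X,U)$ be a directed graph with vertices $x_1,\dots,x_n$, $n\ge2$, and with $m\ge 1$ arcs. As in [7], arcs are ordered pairs of vertices, so $m\le n^2$. Each arc $a$ has a real *length* $d(a)\ge0$ and a real *cost* $c(a)\ge0$. Circuits and zero values are allowed. Arithmetic operations and comparisons count as one operation each.

All paths start at $x_1$, including the *empty path*, which has no arc. A path is *elementary* if it repeats no vertex. Write $Pa$ for the path $P$ followed by the arc $a$, and $d(P)$, $c(P)$ for the sums of the lengths and of the costs along $P$.

A path *dominates* another with the same end if it is no worse in both criteria and better in one. An undominated path to $x_n$ is *efficient*. A *minimal complete set* consists of one efficient path for each pair of values $(c,d)$ taken by efficient paths.

A set $S$ of paths to $x_n$ is an *$\varepsilon$-approximate solution* if, for every path $L$ to $x_n$, some $P\in S$ satisfies
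$$c(P)\le c(L),\qquad d(P)\le(1+\varepsilon)\,d(L).$$
No error is allowed in the cost, because Hansen's scheme rounds only the lengths. Such sets are called *one-exact* in [10]. We take $\varepsilon\le1$, since a solution for $\varepsilon=1$ serves for all larger values.

## 3. A FULLY POLYNOMIAL APPROXIMATION SCHEME

The following variant of Dijkstra's algorithm [4] has a parameter $q\ge1$. The label $\lambda_j$ is the length of the last path kept at $x_j$.

**ALGORITHM 1: APPROXIMATE MINSUM-MINSUM.**

a) *Initialisation.* Set $\lambda_j=\infty$ for all $j$. Put the empty path in a heap $H$.

b) *Selection.* If $H$ is empty, stop. Otherwise remove from $H$ a cheapest path $P$, taking a shortest one in case of ties. Let $x_j$ be its end.

c) *Test and extension.* If $q\,d(P)\ge\lambda_j$, discard $P$. Otherwise *keep* $P$: set $\lambda_j=d(P)$, print $P$ if $j=n$, and insert $Pa$ in $H$ for every arc $a$ leaving $x_j$. In both cases return to b).

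**Theorem 1.** *Let $G$ be as in section 2, let $0<\varepsilon\le1$, and put $r=\lceil 2n/\varepsilon\rceil$ and $q=1+1/r$. Algorithm 1 prints an $\varepsilon$-approximate solution of the* MINSUM-MINSUM *problem in $O(m^2\frac n\varepsilon\log\frac n\varepsilon)$ operations.*

*Proof.* **At most $(m+1)r$ paths are kept at each vertex.** By step c), a path kept at a vertex is more than $q$ times as long as the next one kept there. It follows that every kept path is elementary: its initial segments were kept one after another, with non-decreasing lengths, so no two of them end at the same vertex.

At any moment of the run, let $P_0,P_1,\dots,P_k$ be the first path kept at a given vertex and every $r$-th one kept there after it. Since $q^r\ge2$, each is more than twice as long as the next. Therefore
$$d(P_i)>d(P_{i+1})+\dots+d(P_k)\qquad(0\le i<k).$$
As $P_i$ repeats no arc, it must contain an arc lying on none of $P_{i+1},\dots,P_k$. These $k$ arcs are distinct, so $k\le m$, which gives the claim.

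**Number of operations.** Each arc causes one insertion for each path kept at its origin. So at most $1+m(m+1)r$ paths enter $H$, and the algorithm stops. Store a path as its cost, its length, its last arc and a pointer to the path it extends. Inserting, removing and testing it then take $O(\log(mr))=O(\log\frac n\varepsilon)$ operations. Each of the at most $(m+1)r$ printed paths takes $O(m)$ more. The total is $O(m^2r\log\frac n\varepsilon)$.

**Approximation.** Paths leave $H$ in order of non-decreasing cost, since those inserted cost at least as much as the one just removed. Hence:

> $(*)$ If $P$ ever enters $H$, some kept path $P'$ with the same end has $c(P')\le c(P)$ and $d(P')\le q\,d(P)$.

Indeed, take $P'=P$ if $P$ is kept. Otherwise take the earlier kept path whose length $\lambda_j$ caused $P$ to be discarded.

We show by induction on $h$ that, for every path $L$ with $h$ arcs, some kept path $P$ with the same end has
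$$c(P)\le c(L),\qquad d(P)\le q^h\,d(L).$$
This holds for $h=0$, as the empty path is kept. If $P$ serves for $L$ and the arc $a$ extends $L$, then $Pa$ enters $H$. By $(*)$, some kept path $P'$ with the same end as $La$ has
$$c(P')\le c(Pa)\le c(La),\qquad d(P')\le q\,d(Pa)\le q^{h+1}d(La),$$
which completes the induction.

Deleting circuits from a path increases neither its length nor its cost, so only $h<n$ need be considered. Then $q^h\le e^{n/r}\le e^{\varepsilon/2}\le1+\varepsilon$. ∎

The bound of theorem 1 is smaller than Hansen's, so his theorem follows. Every length or cost computed is a sum of at most $n$ input values, so for rational data the scheme is fully polynomial in bit operations as well.

The rule for ties was not needed in the proof, but it gives a further property. The pairs $(c,d)$ leave $H$ in lexicographically non-decreasing order, and each printed path is shorter than the previous one. Thus:

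> $(**)$ The printed paths have strictly decreasing lengths and strictly increasing costs.

In particular, each printed path $P$ is itself nearly efficient. Let $L$ be a path to $x_n$ with $c(L)\le c(P)$, and let $P'$ be a printed path approximating $L$. Then $c(P')\le c(P)$, so $d(P)\le d(P')\le(1+\varepsilon)d(L)$.

*Example.* Let $n=4$ and $\varepsilon=1$, so that $q=9/8$. Give the arcs $(x_1,x_2)$, $(x_1,x_3)$, $(x_2,x_3)$, $(x_2,x_4)$, $(x_3,x_4)$ the values $(c,d)=(1,8)$, $(2,18)$, $(2,9)$, $(7,2)$, $(2,2)$ respectively. Table 1 shows the run. The efficient path $x_1x_2x_3x_4$, of cost 5 and length 19, is not printed. It is approximated by $x_1x_3x_4$.

| Path removed | Cost | Length | $\lambda_j$ before the test | Decision |
|---|---|---|---|---|
| $x_1$ | 0 | 0 | $\infty$ | kept |
| $x_1x_2$ | 1 | 8 | $\infty$ | kept |
| $x_1x_3$ | 2 | 18 | $\infty$ | kept |
| $x_1x_2x_3$ | 3 | 17 | 18 | discarded |
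| $x_1x_3x_4$ | 4 | 20 | $\infty$ | kept and printed |
| $x_1x_2x_4$ | 8 | 10 | 20 | kept and printed |

Table 1. A run of algorithm 1.

## 4. POLYNOMIAL AND PSEUDO-POLYNOMIAL ALGORITHMS

With $q=1$, algorithm 1 is a known exact search, essentially that of [9]. The preceding argument then gives the bounds of theorems 3, 4 and 5 of [7].

A MAXMIN criterion asks that the smallest arc value on the path be as large as possible. Replace each value $w$ by $W-w$, where $W$ is the largest value in $G$. The criterion then becomes the minimisation of the largest arc value on the path, taken as $0$ for the empty path. For the MINSUM-MAXMIN and MAXMIN-MAXMIN problems, make this replacement in each MAXMIN criterion. Name the criteria so that $d(P)$ is such a maximum, while $c(P)$ is a sum or a maximum.

**Theorem 2.** *Let $G$ be as in section 2 and assume, as in* [7], *that $m\ge n$. With $q=1$, algorithm 1 prints a minimal complete set*

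*(i) for* MINSUM-MINSUM *in $O(nmD\log(nD))$ operations, if the lengths are integers bounded by $D\ge1$;*

*(ii) for* MINSUM-MAXMIN *and* MAXMIN-MAXMIN, *rewritten as above, in $O(m^2\log n)$ operations.*

*Proof.* For maxima as for sums, appending an arc never decreases a criterion. So the kept paths are again elementary, and those kept at one vertex have distinct lengths. There are therefore at most $K$ of them per vertex, with $K=nD$ in case (i) and $K=m+1$ in case (ii). At most $1+mK$ paths enter $H$, and the run takes $O(mK\log(mK))$ operations. This gives both bounds.

For maxima as for sums, appending the same arc to two paths preserves a weak inequality between their values. So $(*)$, the induction and $(**)$ all hold with $q=1$. Every path to $x_n$ is thus equalled or dominated by a printed path, and no printed path equals or dominates another. A path dominating a printed path would contradict these two facts. The printed paths are therefore efficient and form a minimal complete set. ∎

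## 5. CONCLUSIONS

For non-negative lengths and costs, Hansen's approximation theorem follows from one rule: examine paths in order of cost, and keep a path only if it is appreciably shorter than the last one kept at its end. An induction on the number of arcs bounds the error. The work is bounded because, in a sequence of elementary paths whose lengths more than halve at each step, every path but the last has an arc that is never used again.

No claim is made that the scheme is the fastest available. When the range of the data is moderate, bounds that depend on that range can be smaller. It would be of interest to know whether the factor $m^2$ can be reduced by an equally short argument.
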